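**IMMODESTY BEYOND SQUARED ERROR**

Claude

*Autonomous unpublished manuscript*

> Lewis proved that exactly one of Carnap's λ-methods estimates itself to be most accurate, when accuracy is measured by approximate mean square error. He asked what happens with other measures or other methods. I consider exact mean losses in a finite universe, with at least two things observed. For two kinds of things, uniqueness holds throughout an infinite-dimensional family of scoring rules that includes the quadratic and the logarithmic. For any number of kinds it holds under every mixture of those two rules, provided the universe is large enough. It does not hold under all strictly proper rules: in one small example, the immodest values of λ can form any nonempty closed set. Finally, with two kinds and a uniform sample, every symmetric strictly proper rule makes λ = 0 the only immodest λ-method, and no regular symmetric method is immodest in the class of all such methods.

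Imagine that you have examined some things, sorted them into kinds, and must now decide how quickly to learn from experience. You ask each of several inductive methods which of them it expects to be most accurate. A method that names a rival has undermined itself. One that names itself is, in Lewis's word, *immodest*.

Lewis [7] showed that exactly one of Carnap's λ-methods is immodest under Carnap's approximation to mean square error. Unfortunately it is the rash method $\mathbf C_0$ whenever the sample is empty or uniform. He proposed changing the accuracy-measure or admitting more methods, and left open which methods would then be immodest. Spielman [10], assessing accuracy differently, found all the λ-methods immodest; see also Lewis's reply [8]. Later work, such as Joyce's [4], uses immodesty to motivate strictly proper scoring rules. But strict propriety concerns a method's opinion of its present degrees of belief. It does not settle Lewis's question, in which a method that has seen your evidence judges how methods perform on samples drawn from the whole universe. I shall take up that question for strictly proper rules.

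Let there be $N$ things and $k\ge2$ kinds. A *world* assigns a kind to each thing. Put $a=\lambda/k$. After observing $n$ things, $n_i$ of them of kind $i$, the method $\mathbf C_\lambda$ gives probability $(n_i+a)/(n+\lambda)$ to another thing's being of kind $i$ [1]. The methods $\mathbf C_0$ and $\mathbf C_\infty$, and their conditional probabilities, are obtained as limits.

Your evidence $e$ describes a sample of $s$ things, $s_i$ of kind $i$. Assume $s\ge2$, and put

$$r=s-1,\qquad m=\frac{\sum_i s_i(s_i-1)}{s(s-1)}.$$

The sample is *uniform* if it contains only one kind, that is, if $m=1$. Fix an integer $t$ with $1\le t<N$.

(D1) A *rule* $S$ assigns a loss $S(P,i)\in[0,\infty]$ to each probability vector $P$ and kind $i$. The loss is finite when all entries of $P$ are positive. The rule is *symmetric*, or unchanged by relabelling the kinds. It is also *strictly proper*: for each probability vector $Q$, the sum $\sum_iQ_iS(P,i)$ is minimized at $P=Q$ alone, with $0\cdot\infty=0$.

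(D2) A *task* is a set $T$ of $t$ things together with a thing $b$ outside $T$. A method's *inaccuracy* at a world is the mean, over all tasks, of its loss in forecasting the kind of $b$ from the true description of $T$.

(D3) A method $\mathbf C$ is *immodest* in a class if it minimizes, within that class, the expectation of inaccuracy under $\mathbf C(\cdot\mid e)$.

Until further notice the class is that of the λ-methods. The *quadratic* rule is $(1-P_i)^2+\sum_{j\ne i}P_j^2$, and the *logarithmic* rule is $-\log P_i$. Quadratic inaccuracy is a positive multiple of the exact mean square error of estimated relative frequencies, plus a term independent of the method. It therefore represents the quantity that Lewis approximates. I use exact means throughout.

When $k=2$, a large supply of rules comes from the familiar integral form (see [9])

$$S(P,1)=\int_{P_1}^1(1-u)\,W(|u-\tfrac12|)\,du,\qquad S(P,2)=\int_0^{P_1}u\,W(|u-\tfrac12|)\,du. \tag{1}$$

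Here the weight $W$ is positive and continuous on $[0,\frac12)$, and the integrals are to be finite for $0<P_1<1$.

(D4) A rule of the form (1) is *steep* if $\log W(v)$ is a convex function of $\log v$.

The rule is steep whenever $W$ is a power series with nonnegative coefficients. Examples are the quadratic rule, with $W=4$; the logarithmic rule, with $W=4/(1-4v^2)$; and the rules with $W=(1-4v^2)^{-c}$, $0\le c<2$. Steepness implies that $W$ is nondecreasing, and that $W(xz)/W(x'z)$ is nondecreasing in $z>0$ whenever $x>x'\ge0$.

How many λ-methods are immodest? For two kinds and any steep rule, exactly one. For any number of kinds and any mixture of the quadratic and logarithmic rules, again exactly one, if the universe is large enough. I shall treat in turn the quadratic rule, the steep rules, and the mixtures.

We need a little preparation. Write $L=\lambda+t$ and $x_\lambda=1/L\in[0,1/t]$. If $T$ contains $X_i$ things of kind $i$, the method with parameter $x$ forecasts $1/k+x(X_i-t/k)$. Let $R_\lambda(x)$ be that method's expected inaccuracy under $\mathbf C_\lambda(\cdot\mid e)$, and put

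$$G(\lambda)=R_\lambda'(x_\lambda).$$

When $R_\lambda$ is differentiable, immodesty requires $G(\lambda)=0$ if $0<\lambda<\infty$, and $G(\infty)\ge0$ if $\lambda=\infty$. These conditions suffice when $R_\lambda$ is convex, as it is for the quadratic and logarithmic rules and their mixtures. On a uniform sample $\mathbf C_0$ is immodest under every rule, since it is certain that all its forecasts will be perfect.

Let $\ell(w)$ be the proportion of $s$-element sets in the world $w$ whose counts are a rearrangement of $(s_1,\dots,s_k)$. Suppose that $\mathbf C$ is invariant under permutations of things and of kinds, and that $\mathbf C(e)>0$. Averaging $\mathbf C(\cdot\mid e)$ over these permutations gives

$$\mathbf C^*(w)=\mathbf C(w)\,\ell(w)/\mathbf E_{\mathbf C}\ell . \tag{2}$$

The inaccuracy of an invariant method has the same expectation under $\mathbf C^*$ as under $\mathbf C(\cdot\mid e)$. We take $\mathbf C_0^*$ to be the limit of $\mathbf C_\lambda^*$.

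Since $s\ge2$, the function $\ell$ is not constant: compare a uniform world with a nonuniform world satisfying $e$, or with any nonuniform world if the sample is uniform. For $s\le1$ it is constant, and propriety makes every λ-method immodest. That is why I have set this case aside. (So the remark in [7] that exact error still singles out $\mathbf C_0$ on an empty sample does not hold for the exact mean used here.)

Finally, say that $U$ is an *urn count* with $n$ draws and weights $(\alpha,\beta)$ if

$$\Pr(U=u)=\binom nu\frac{(\alpha)_u(\beta)_{n-u}}{(\alpha+\beta)_n},$$

where $(\alpha)_u$ is the rising factorial. Its mean is $n\alpha/(\alpha+\beta)$. Under a λ-method with $0<\lambda<\infty$, the number of things of a given kind among unexamined things is such a count.

Take the quadratic rule first. Let $\mu+1/k$ be the probability, under $\mathbf C_\lambda(\cdot\mid e)$, that two distinct things chosen at random agree in kind. Expanding the square gives

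$$R'_\lambda(x)=2t\big[x\big(1-1/k+(t-1)\mu\big)-\mu\big].$$

To find $\mu$, examine the things one at a time, beginning with the sample, and put

$$V_n=\sum_in_i(n_i-1)-n(n-1)\frac{a+1}{\lambda+1}.$$

The conditional expectation of $V_{n+1}-V_n$ is $2V_n/(\lambda+n)$. Iterating from $s$ to $N$ and substituting, we obtain

$$G_{\rm quad}(\lambda)=\frac{2t}{L}\cdot\frac{s(s-1)(\lambda+N)(\lambda+N+1)}{N(N-1)(\lambda+s)(\lambda+s+1)}\,\big[1-m-\lambda(m-1/k)\big]. \tag{3}$$

At $\lambda=\infty$, both $G_{\rm quad}$ and $-\mu$ have the sign of $1/k-m$. By convexity, the sole immodest method has parameter

$$\lambda^\circ=\frac{1-m}{m-1/k}\quad\text{if } m>1/k,\qquad \lambda^\circ=\infty\quad\text{otherwise}. \tag{4}$$

This is the familiar moment estimate of λ from the sample's repeat rate. For estimates of this sort see Good [2] and Kuipers [6].

Next let $k=2$, and let the rule be steep. We can no longer solve for λ, so we count changes of sign. The technique is that of total positivity [5]; the facts we need are short enough to prove here.

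Say that a function $f$ on a finite ordered set *falls* if there are no $u<v$ with $f(u)<0<f(v)$.

(F1) If $f$ falls and $\gamma$ is positive and nondecreasing, then $\sum\gamma f\le\gamma_0\sum f$ for some $\gamma_0\ge\min\gamma$. If $\gamma$ is strictly increasing and $f$ is not identically zero, the inequality is strict for some $\gamma_0>0$.

For this, choose $\gamma_0$ to separate the values of $\gamma$ where $f>0$ from its values where $f<0$.

Now, for positive integers or half-integers $z,y$ with $n/2+y-z$ an integer, put

$$K_n(z,y)=\binom n{n/2+y-z}-\binom n{n/2+y+z}.$$

By reflection, this counts the walks of $n$ steps $\pm\frac12$ that go from $z$ to $y$ and stay positive. If $z<z'$ and $y<y'$, a walk from $z$ to $y'$ must meet a walk from $z'$ to $y$. Exchanging their tails at the first meeting is an injection, so

$$K_n(z,y')K_n(z',y)\le K_n(z,y)K_n(z',y'). \tag{5}$$

(F2) If $f$ falls, so does $Kf(y)=\sum_{z>0}f(z)K_n(z,y)$.

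For write $f=f_+-f_-$. If $Kf(y)<0<Kf(y')$ with $y<y'$, then $Kf_+(y')Kf_-(y)>Kf_+(y)Kf_-(y')$. This contradicts (5), since the support of $f_+$ precedes that of $f_-$.

It follows that an average of a nondecreasing function $\gamma(z)$, taken with weights proportional to $u(z)K_n(z,y)$ for fixed positive $u$, is nondecreasing in $y$. Just apply (F2) to $u(c-\gamma)$ for each constant $c$.

Choose a task at random. Let $X=t/2+z$ be the number of things of kind 1 in $T$. Let $Y=(N-1)/2+y$ be the number among all things other than $b$. Let $\xi$ be 1 if $b$ is of kind 1, and 0 otherwise. Under $\mathbf C_\lambda^*$, let $Q_\lambda(z)$ be the probability of the value $z$, and put

$$f_\lambda(z)=\mathbf E\big[(\xi-\tfrac12-x_\lambda z)\,\mathbf 1_{\{X=t/2+z\}}\big].$$

Differentiating (1), and pairing $z$ with $-z$, we find for $0\le x<1/t$ that

$$R_\lambda'(x)=2\sum_{z>0}zW(xz)\big[(x-x_\lambda)zQ_\lambda(z)-f_\lambda(z)\big]. \tag{6}$$

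Regard $\ell$ as a function of the number of things of kind 1, and put $\delta(y)=\ell(Y+1)-\ell(Y)$. This is an odd function of $y$, not identically zero. I claim that it falls on $y>0$.

Changing the kind of $b$ affects only those $s$-element sets that contain $b$. Let $I=r/2+z$ be the number of things of kind 1 among the other $r$ members of such a set, and let $\delta_0(z)$ be the change in its contribution to $\ell$. The function $\delta_0$ is odd. For $z>0$ it is $+1$ at $I=\max s_i-1$, is $-1$ at $I=\max s_i$, and is zero elsewhere; so it falls. Averaging over the sets gives

$$\binom{N-1}{Y}\delta(y)=\frac sN\sum_{z>0}\binom r{r/2+z}\delta_0(z)K_{N-s}(z,y). \tag{7}$$

The claim follows by (F2). Notice also that for a uniform sample $\delta\ge0$ on $y>0$.

We now express $f_\lambda$ in terms of $\delta$. Suppose $0<\lambda<\infty$ and fix $X$. Put $\alpha=a+X$, $\beta=a+t-X$ and $n=N-1-t$. Let $U_1,U_0,U$ be urn counts with $n$ draws and respective weights $(\alpha+1,\beta)$, $(\alpha,\beta+1)$, $(\alpha+1,\beta+1)$. Using $u\binom nu=(n-u+1)\binom n{u-1}$, one checks that

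$$\Pr(U_0=u)-\Pr(U_1=u-1)=\frac{\lambda+N}{L+1}\big[\Pr(U=u)-\Pr(U=u-1)\big].$$

Multiply by $\ell(X+u)$ and sum. Under $\mathbf C_\lambda$ this gives

$$\begin{aligned}\mathbf E[(\xi-\alpha/L)\ell\mid X]&=\frac{\alpha\beta}{L^2}\,\big[\mathbf E\ell(X+1+U_1)-\mathbf E\ell(X+U_0)\big]\\&=\frac{\alpha\beta(\lambda+N)}{L^2(L+1)}\,\mathbf E\big[\ell(X+U+1)-\ell(X+U)\big].\end{aligned}$$

Now $\Pr(X)\,\alpha\beta\Pr(U=Y-X)$ is proportional to $\binom tX\binom n{Y-X}\pi_\lambda(y)$, where

$$\pi_\lambda(y)=(a)_{Y+1}(a)_{N-Y}$$

is even in $y$. Using (2) and pairing $y$ with $-y$, we conclude that for some $c_\lambda>0$,

$$f_\lambda(z)=c_\lambda\binom t{t/2+z}\sum_{y>0}K_n(z,y)\pi_\lambda(y)\delta(y). \tag{8}$$

At $\lambda=\infty$ the things are independent, and (8) holds with $\pi_\infty=1$. Since (5) is symmetric in the two variables, (F2) shows that $f_\lambda$ falls on $z>0$. So does its limit $f_0$.

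Three consequences now follow.

First, the necessary conditions on $G$ are sufficient. Suppose $G(\lambda)=0$ with $0<\lambda<\infty$. Apply (F1) to the ratio of $W(xz)$ and $W(x_\lambda z)$. It shows that $\sum zW(xz)f_\lambda(z)$ is at most zero for $x>x_\lambda$ and at least zero for $x<x_\lambda$. By (6), $x_\lambda$ minimizes $R_\lambda$. The same argument shows that $\mathbf C_\infty$ is immodest if $G(\infty)\ge0$.

Second, $G$ has at most one zero on $(0,\infty]$. By (6) and (8),

$$G(\lambda)=-2c_\lambda\sum_{y>0}\Phi_\lambda(y)\delta(y),\qquad \Phi_\lambda(y)=\pi_\lambda(y)\sum_{z>0}\binom t{t/2+z}zW(x_\lambda z)K_n(z,y).$$

Here $\Phi_\lambda(y)>0$, as the term $z=\min(t/2,\,y+n/2)$ shows. Let $\lambda<\lambda'\le\infty$. The ratio $\pi_\lambda/\pi_{\lambda'}$ is strictly increasing on $y>0$, because

$$\frac{\pi_\lambda(y+1)}{\pi_\lambda(y)}=\frac{a+Y+1}{a+N-Y-1}$$

decreases strictly to 1 as $a$ grows. The remaining factor of $\Phi_\lambda/\Phi_{\lambda'}$ is an average of the nondecreasing function $W(x_\lambda z)/W(x_{\lambda'}z)$, and so is nondecreasing in $y$ by the remark after (F2). Hence $\Phi_\lambda/\Phi_{\lambda'}$ is strictly increasing. Applying (F1) to $\Phi_{\lambda'}\delta$, we get

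$$G(\lambda)\le0\quad\Longrightarrow\quad G(\lambda')<0\qquad(0<\lambda<\lambda'\le\infty). \tag{9}$$

Third, we can compare our rule with the quadratic rule, for which $G_{\rm quad}(\lambda)=-8\sum zf_\lambda(z)$. Since $W$ is nondecreasing, (F1) and (3) give $G(\lambda)>0$ for $0<\lambda<\lambda^\circ$. Also $G(\infty)=W(0)G_{\rm quad}(\infty)/4$.

If the sample is uniform, then $\delta\ge0$, so $G<0$ throughout $(0,\infty]$ and only $\mathbf C_0$ is immodest. If $m\le\frac12$, then $G$ is positive on $(0,\infty)$ and $G(\infty)\ge0$, so $\mathbf C_\infty$ is the only immodest method with $\lambda>0$. If $\frac12<m<1$, then $G$ is continuous on $(0,\infty]$, positive near zero, and negative at infinity. By (9) it has exactly one zero, which is at least $\lambda^\circ$.

It remains to exclude $\mathbf C_0$ when the sample is not uniform. Some care is needed, since $W$ may be unbounded. Put

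$$J(x)=-\sum_{z>0}zW(xz)f_0(z).$$

By (3) and (F1), $J$ is bounded below by a positive constant. As $x$ approaches $1/t$, the numbers $W(xz)$ with $z<t/2$ stay bounded. If $Q_0(t/2)>0$, then $f_0(t/2)<0$, because every world of positive probability contains both kinds; in that case $W(xt/2)=O(J(x))$. In either case $\sum z^2W(xz)Q_0(z)=O(J(x))$. So (6) gives

$$R_0'(x)=2J(x)\big[1-O(1/t-x)\big]>0$$

near $1/t$, and $\mathbf C_0$ is not immodest. This settles the steep rules.

Now let $k$ be arbitrary again, and consider the logarithmic rule. From here until the theorem, $X$ is the number of members of $T$ that share the kind of $b$. Differentiation shows that $G_{\log}(\infty)=-kt\mu$, which has the sign of $1/k-m$. For $0<\lambda<\infty$ it gives

$$G_{\log}(\lambda)=L\,\mathbf E\varphi(X),\qquad \varphi(X)=\frac{t/k-X}{a+X}.$$

We first arrange for $b$ to lie in the observed sample. Fix $T$, and condition on $e$ and on the counts $X_i$ in $T$. Suppose $v$ members of the sample lie outside $T$, of which $v_i$ are of kind $i$. The expected number of things of kind $i$ outside $T$ is

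$$\frac{(\lambda+N)v_i+(N-t-v)(a+X_i)}{L+v}.$$

The second part of the numerator contributes nothing to $\mathbf E\varphi(X)$, because $\sum_i(a+X_i)\varphi(X_i)=0$. Averaging over $T$ therefore yields

$$G_{\log}(\lambda)=\frac{sL(\lambda+N)}N\sum_{o=0}^{\min(r,t)}\frac{p_N(o)\,\bar H_o(\lambda)}{L+s-o},\qquad p_N(o)=\frac{\binom ro\binom{N-s}{t-o}}{\binom{N-1}t}. \tag{10}$$

Here $\bar H_o$ is the expectation of $\varphi(X)$ when $b$ is chosen at random from the sample, and $T$ consists of $o$ other random members of the sample and $t-o$ unexamined things. It does not depend on $N$.

Suppose that $j$ other members of the sample share the kind of $b$, and that $l$ do not. Put $A=\lambda+j+l$ and $\alpha=a+j$. The unexamined members of $T$ contribute to $X$ an urn count with weights $(\alpha+1,A-\alpha)$.

Let $U$ and $U^\circ$ be urn counts with equally many draws and with weights $(\alpha+1,\beta)$ and $(\alpha,\beta)$. Then $\Pr(U=u)=\Pr(U^\circ=u)(\alpha+u)/(\alpha+\mathbf EU^\circ)$. For $0<c\le\alpha$, this identity and Jensen's inequality give

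$$\mathbf E\frac1{c+U}=\frac{1+(\alpha-c)\,\mathbf E[1/(c+U^\circ)]}{\alpha+\mathbf EU^\circ}\ \ge\ \frac1{c+\mathbf EU^\circ}. \tag{11}$$

Take $o=0$, and hold $l$ fixed while $j$ varies. Write

$$g_j=\mathbf E\frac1{a+X},\qquad \rho_j=\frac{(A+1)L}{t}\,\mathbf E\varphi(X)=\frac{(A+1)L}{t}\Big(\frac{Lg_j}k-1\Big).$$

Put $B=\lambda+kj$ and $d_j=A-B=l-(k-1)j$. The equality in (11), with $c=a$, becomes

$$g_j=\frac{A(1+jg_{j-1})}{\alpha(A+t)},\qquad\text{whence}\qquad \rho_j=\frac{(A+1)(d_jL+kj\rho_{j-1})}{B(A+t)}. \tag{12}$$

The terms with index $j-1$ are absent when $j=0$. It follows that $\rho_j\to d_j$ as $\lambda\to\infty$, and that $\rho_j\to+\infty$ as $\lambda\to0$ if $l\ge1$. The heart of the argument is the following claim, in which the prime denotes differentiation in λ.

$$\text{If } l\ge1,\text{ then }\rho_j'(\lambda)<0\text{ for all } j\ge0 \text{ and } 0<\lambda<\infty. \tag{13}$$

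We prove (13) by induction on $j$, distinguishing the two possible signs of $\rho_j$. Since $d_0=l>0$ and $d_j$ decreases with $j$, (12) shows that $\rho_j>0$ whenever $d_j\ge0$. It also shows that, at a fixed λ, once a term of the sequence $\rho_0,\rho_1,\dots$ is nonpositive, all later terms are negative.

Suppose first that $\rho_j>0$ at the given λ, so that the earlier terms are positive too. Define $\eta_j$ by $1/g_j=a+t(a+\eta_j)/A$. Then $\eta_0=0$, and for $j\ge1$ the recurrence (12) becomes

$$\frac j{\eta_j}=1+\frac1{A+t}\left[(j-\eta_{j-1})\frac{A-1}{a+\eta_{j-1}}-1\right]. \tag{14}$$

Inductively $0\le\eta_j\le j$, and the bracket is positive. The condition $\rho_{j-1}>0$ says that $a+\eta_{j-1}<(A-1)/k$. So if $\eta_{j-1}'\ge0$, the quotient $(A-1)/(a+\eta_{j-1})$ has negative derivative, and (14) gives $\eta_j'\ge0$. Starting from $\eta_0=0$, we conclude that $\eta_j'\ge0$. Thus $\theta=(j+l)/k-\eta_j$ is positive and has nonpositive derivative. But

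$$\frac1{\rho_j}=\frac A{A+1}\left(\frac1{k\theta}-\frac t{AL}\right),$$

and both factors are positive with positive derivative. Hence $\rho_j'<0$.

Suppose instead that $\rho_j\le0$. Then $j\ge1$, and $n=-d_j$ is an integer with $1\le n\le kj$. By the induction hypothesis $\rho_{j-1}$ decreases to its limit, so $\rho_{j-1}\ge d_{j-1}\ge1-n$. Consequently $M=nL-kj\rho_{j-1}$ satisfies

$$0\le M\le nL+kj(n-1)\le n(B+t-1).$$

Since $B=A+n\ge A+1$, and $1/u-1/(u+t-1)$ is nonincreasing in $u>0$, we also have

$$\kappa:=\frac1B+\frac1{A+t}-\frac1{A+1}\le\frac1{B+t-1}.$$

Differentiating (12) now gives

$$\frac{B(A+t)}{A+1}\,\rho_j'=kj\rho_{j-1}'-n+M\kappa\le kj\rho'_{j-1}<0.$$

This proves (13).

The mean of $j$ over the choice of $b$ is $rm$. So for any nonuniform sample,

$$\bar\rho(\lambda):=(\lambda+s)L\bar H_0(\lambda)/t \tag{15}$$

has negative derivative, and runs from $+\infty$ down to $r(1-km)$.

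Now let the rule be $c_1$ times the quadratic plus $c_2$ times the logarithmic, with $c_1\ge0$ and $c_2>0$. Then $G=c_1G_{\rm quad}+c_2G_{\log}$, and $G(\infty)$ has the sign of $1/k-m$. Assume $N\ge s+t$, so that $p_N(0)>0$. On a nonuniform sample $\mathbf C_0$ is not immodest: it gives positive probability to tasks with $X=0$, on which its loss is infinite. For the other methods there are three cases.

If the sample is uniform, then $l=0$, and (12) gives $\bar H_0<0$. Replacing unexamined members of $T$ by members of the sample can only increase $X$, and $\varphi$ is decreasing. So every $\bar H_o$ is negative. By (3) and (10), $G<0$ on $(0,\infty]$, and only $\mathbf C_0$ is immodest.

If $m\le1/k$, let $Z\le j$ be the contribution to $X$ of the $o$ members of the sample. Apply (11) with $c=a+Z$, and then use Jensen's inequality over $b$ and $Z$. This gives

$$\mathbf E\frac1{a+X}\ge\frac1{a+om+(t-o)(a+rm)/(\lambda+r)}\ge\frac kL .$$

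Thus every $\bar H_o$ is nonnegative. Moreover $\bar H_0>0$, by what we know of (15). Hence $G>0$ on $(0,\infty)$, and only $\mathbf C_\infty$ is immodest.

Finally suppose $1/k<m<1$. As $N\to\infty$, we have $p_N(0)\to1$. Since $\bar H_o\ge-1$ and $\bar H_0\to+\infty$ as $\lambda\to0$, there is an $\varepsilon>0$ such that $G>0$ on $(0,\varepsilon]$ for all large $N$. As $\lambda\to\infty$, we have $\bar\rho\to r(1-km)<0$, and $a\bar H_o\to o(1/k-m)<0$ for each integer $o\ge1$. So there is a finite $\Lambda$, independent of $N$, such that $G<0$ on $[\Lambda,\infty]$.

On $[\varepsilon,\Lambda]$, formulas (3) and (10) show that $(\lambda+s)(L+s)G(\lambda)/(st)$ converges uniformly, together with its derivative, to

$$2c_1r(m-1/k)(\lambda^\circ-\lambda)\,u(\lambda)+c_2\bar\rho(\lambda),\qquad u(\lambda)=\frac{L+s}{L(\lambda+s+1)}. \tag{16}$$

Plainly $u'<0$. Also $(\lambda u)'>0$, since the logarithmic derivative of $\lambda u$ is

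$$\frac t{\lambda L}-\frac{t-1}{(\lambda+s+1)(L+s)}>0.$$

So (16) has negative derivative throughout $[\varepsilon,\Lambda]$. For all large $N$, therefore, $G$ has exactly one zero. There are only finitely many lists of counts for a sample of size $s$, so one lower bound on $N$ serves for all of them. We have now proved the following.

> *Theorem 1*: Let $e$ describe a sample of $s\ge2$ things from a universe of $N$, let $1\le t<N$, and measure inaccuracy by (D2). Assume one of the following:
>
> (a) $k=2$ and the rule is steep;
>
> (b) the rule is quadratic;
>
> (c) the rule is a nonnegative multiple of the quadratic plus a positive multiple of the logarithmic, and $N$ exceeds a bound depending only on $k$, $s$, $t$ and the rule.
>
> Then exactly one λ-method is immodest among the λ-methods. It is $\mathbf C_0$ iff the sample is uniform, and it is $\mathbf C_\infty$ iff $m\le1/k$. Its parameter is at least $\lambda^\circ$ in case (a), and equals $\lambda^\circ$ in case (b).

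Part (b) is the exact counterpart of Lewis's theorem; parts (a) and (c) carry it beyond squared error. The condition $m\le1/k$ says that Pearson's $\chi^2$ for the sample is at most $k-1$. The same threshold occurs in Good's conjecture that the likelihood of λ is unimodal ([2], [3]), which Levin and Reeds [11] proved by a variation-diminishing argument. Their theorem concerns a different function. In our terms, the negative log likelihood is, up to a constant, the logarithmic inaccuracy summed over all $t$ when the whole universe has been examined.

Could we drop the hypotheses of Theorem 1? Some restriction on $N$ is needed in (c). Take $k=3$, $N=s=4$, $t=3$, and counts $(2,2,0)$. Every λ-method gives the true kind probability $\frac13$ on every task, so all are immodest under the logarithmic rule.

Some restriction on the rule is needed in (a), for without one almost anything can happen. Take $k=2$, $N=5$, $t=4$, and a sample with counts $(3,1)$. Then $x$ ranges over $[0,\frac14]$. The counts in the universe are $(4,1)$ with probability $\frac12+x_\lambda$, and $(3,2)$ otherwise. Listing the five tasks in each case, we find for a rule of the form (1) that

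$$5R_\lambda'(x)=(\tfrac12+x_\lambda)(1+2x)W(x)\,[\omega(x_\lambda)-h(x)], \tag{17}$$

where

$$\omega(x)=\frac{1-2x}{1+2x},\qquad h(x)=2\omega(x)-\frac{(1+4x)W(2x)}{(1+2x)W(x)}.$$

Let $F$ be any nonempty closed subset of $[0,\frac14]$, with least element $x_*$. Define $D(x)=\min(5x,\,x_*-x)$ for $x\le x_*$, and $D(x)=-\operatorname{dist}(x,F)$ for $x\ge x_*$. Put

$$\psi(x)=\frac{(1+2x)(\omega(x)-D(x))}{1+4x},\qquad W(v)=\prod_{n\ge1}\psi(2^{-n}v).$$

Since $\omega\ge\frac13>D$, the function $\psi$ is positive. It is Lipschitz, and $\psi(0)=1$. So $W$ is positive and continuous on $[0,\frac12]$. Moreover $W(2x)=\psi(x)W(x)$, which makes $h=\omega+D$.

We have $-4\le\omega'\le-16/9$. Thus $h$ is strictly decreasing on $[x_*,\frac14]$, while $h\ge\omega$ on $[0,x_*]$. If $x_\lambda\in F$, then (17) is negative to the left of $x_\lambda$ and positive to its right, so $\mathbf C_\lambda$ is immodest.

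Suppose $x_\lambda\notin F$. If $0<x_\lambda<\frac14$, then (17) is nonzero at $x_\lambda$. If $x_\lambda=\frac14$, it is positive there. If $x_\lambda=0$, it is negative just to the right, where $h(x)\ge1+x$. In no case is $\mathbf C_\lambda$ immodest. Since $\lambda\mapsto x_\lambda$ is a homeomorphism, we have:

> *Theorem 2*: Let $k=2$, $N=5$, $t=4$, and let the sample have counts $(3,1)$. Every nonempty closed subset of $[0,\infty]$ is the set of immodest values of λ under some bounded rule of the form (1).

With so much freedom, you might hope to find a rule that spares you $\mathbf C_0$. Or you might look among all the *regular symmetric* methods: those obtained by conditioning a probability that is positive on every world and invariant under permutations of things and of kinds. These are Lewis's two ways out. Both can be examined using only (D1).

We need one standard fact. Suppose $P$ has positive entries, and $P''$ lies strictly between $P$ and a different vector $P'$. Then $P''$ has smaller expected loss than $P$ under $P'$. For the expected loss of $P''$ minus that of $P$ is an affine function of the probabilities used to compute it. It is positive at $P$ and negative at $P''$, hence negative at $P'$.

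Let $k=2$, let the sample be uniform, and let $0<\lambda\le\infty$. Return to the notation of (8), which did not depend on the rule. Every term of that sum is nonnegative. If $z>0$ and $Q_\lambda(z)>0$, the largest attainable $Y$, namely $X+N-1-t$, is at least $r$. Its term is positive, since

$$\delta(y)=\Big[\tbinom Yr-\tbinom{N-1-Y}r\Big]\Big/\tbinom Ns>0.$$

So $f_\lambda(z)>0$. A small increase in $x$ therefore moves every relevant forecast with $z\ne0$ toward the corresponding conditional probability under $\mathbf C_\lambda^*$, and lowers the expected inaccuracy. Thus $\mathbf C_\lambda$ is not immodest.

Now let $k$ and the sample be arbitrary, and suppose $\mathbf C$ is immodest among the regular symmetric methods. The method $(\mathbf C+\mathbf C^*)/2$ is one of its rivals. On each description of $t$ things with positive $\mathbf C^*$-probability, the rival's forecast is a weighted average, with positive weights, of the forecasts of $\mathbf C$ and $\mathbf C^*$. By the fact just proved, the rival wins unless all these forecasts agree.

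So they agree. The ratio of $\mathbf C^*$ to $\mathbf C$, on descriptions of $t+1$ things, is then independent of the kind of the last thing. By symmetry it is independent of the kind of each thing, and hence equals 1. Thus $\mathbf C^*$ and $\mathbf C$ agree about any $t+1$ things.

If $s\le t+1$, they consequently give $\ell$ the same expectation. By (2), $\ell$ then has variance zero under $\mathbf C$. This is impossible, since $\mathbf C$ is regular and $\ell$ is not constant.

For any $t$, they give the same expectation to the proportion of pairs of things that agree in kind. By (2), that proportion is uncorrelated with $\ell$ under $\mathbf C$. This too is impossible if $k=2$ and the sample is uniform. For then the proportion increases strictly with the size of the larger kind, while $\ell$ is a nondecreasing and nonconstant function of that size. We have established:

> *Theorem 3*: Let $s\ge2$ and $1\le t<N$, and measure inaccuracy by (D2), using any symmetric strictly proper rule.
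>
> (a) If $k=2$ and the sample is uniform, $\mathbf C_0$ is the only immodest λ-method.
>
> (b) If $s\le t+1$, or if $k=2$ and the sample is uniform, no method is immodest in the class of regular symmetric methods.

Where does this leave you? The uniqueness that Lewis found is not peculiar to squared error. It holds for every steep rule when there are two kinds, and for mixtures of quadratic and logarithmic loss in large universes with any number of kinds, although strict propriety alone does not secure it. I have not found the least adequate bound on $N$ in Theorem 1(c), or an analogue of steepness for three or more kinds.

His unwelcome conclusion is more robust still. If there are two kinds, and you have seen two or more things that are all alike, no symmetric strictly proper rule will give you an immodest λ-method other than $\mathbf C_0$. Admitting all the regular symmetric methods will not give you an immodest regular one either. Anyone who wishes to keep both immodesty and caution must give up something else: symmetry, strict propriety, or the practice of judging a method by its average performance over all the samples that the universe affords.
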